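# SPANNED, BUT NOT SAID: BREADTH IN LANGUAGE GENERATION IN THE LIMIT, FROM DENSITY TO GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A corpus can use up a fact without stating it. Counting strings ignores this, and Kleinberg and Wei proved that, by that count, a generator can be eventually valid and still produce half of the target, for every countable class. We show that this reconciliation of validity with breadth fails once each output must lie outside the span of what has been said, and we determine what replaces it. For every finitary matroid, countable class and target, we find the exact share of the target's rank that a deterministic generator can contribute. One greedy generator attains it on all targets. Two classifications follow. A target keeps one half in every class exactly when its matroid is locally a partition into topics, and in every class of closed languages exactly when its matroid is locally modular. Otherwise the share drops to zero in the first case and to at most one quarter in the second. A class keeps a positive share under every matroid exactly when it satisfies Angluin's tell-tale condition up to finite differences. The collapse survives randomization, credit for indirect information, and any vanishing rate of hallucination.

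## 1 INTRODUCTION

A corpus says that Ada is as old as Chris, and that Chris is as old as Ben. It has not said that Ada is as old as Ben, but that sentence is no longer news. Suppose the corpus is still consistent with a narrow language that excludes the sentence. A generator that must eventually stop making mistakes cannot keep risking such sentences. By the time it learns that they were allowed, they have become redundant. We show that this mechanism decides how broad a generator can be.

In generation in the limit (Kleinberg & Mullainathan, 2024), an adversary enumerates a language from a known countable class, and a generator must eventually produce only new strings of that language. A central question is whether validity forces mode collapse. Measured by lower density, it does not: a generator can always claim half of the target, as much as if it knew the target in advance (Kleinberg & Wei, 2025a;b). That theorem treats every unseen string as new. Anonymous (2026) proposed measuring novelty against a *span*, with matroids as the main instance, and showed that the characterizations of when generation is possible carry over with rank replacing cardinality. We ask how much of that rank the generator can supply. Here the classical theorem does not carry over.

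**Leakage.** Let $L'\subseteq L$ be candidate languages, and let $F$ be a finite-rank *window* of important statements. The strings of $L'$ may span more of $L\cap F$ than the strings of $L'\cap F$ do. A generator confined to $L'$ loses this difference without being able to compete for it. We call it the *leak*. The *retention* of a target is the fraction of its rank that survives the worst chain of sublanguages that finite evidence cannot exclude. Our main result is

$$\text{optimal breadth on }K=\tfrac12\,\mathrm{Ret}(K)\qquad\text{(Theorem 4.1)}.$$

The factor $\frac12$ is the price of alternating with the adversary. Leakage is the entire price of not knowing the target.

**Breadth depends on geometry.** The formula identifies the matroids for which the theorem of Kleinberg and Wei is true (Theorem 5.1 and Table 1). Up to a finite amount of background, they are the topic matroids for arbitrary languages, and the direct sums of projective geometries for closed languages.

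Table 1: Optimal breadth on a closed target, in the worst case over classes and windows.

| matroid on the target | arbitrary languages | closed languages |
|---|---|---|
| identity (Kleinberg & Wei, 2025b) | $1/2$ | $1/2$ |
| locally trivial, e.g. topics | $1/2$ | $1/2$ |
| locally modular but not locally trivial, e.g. a vector space | $0$ | $1/2$ |
| not locally modular | $0$ | at most $1/4$; $0$ for algebraic dependence |

**Tell-tales return.** Generation was attractive because it avoided the obstacles to identification. But if a class lacks weak tell-tales, some linear matroid forces breadth zero on it (Theorem 6.1). Tolerating rare errors does not repair the general situation: positive breadth is available for all matroids and classes exactly when a positive hallucination *rate* is allowed (Section 7).

**Related work.** The model is that of Anonymous (2026), which does not treat breadth. For strings, the constant $1/2$ is due to Kleinberg & Wei (2025b). Cai et al. (2026) simplified the proof and treated randomization and several orders. The closest result to Theorem 4.1 is the exact formula of Kleinberg & Wei (2026) for lower Banach density. They also score descending chains, protect the score by finite evidence, and attain all optima with one generator, and our definition of retention has that shape. Their loss is a parity effect of at most half a string per link, so it disappears on prefixes and at finite Cantor–Bendixson rank. Leakage acts on prefixes, and one link can remove everything.

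We use the critical languages of Kleinberg & Mullainathan (2024) in the witness form of Li et al. (2026), and the locking sequences of Blum & Blum (1975). Delaying trust in narrow languages goes back to the density algorithms of Kleinberg and Wei. Hallucination rates are studied by Panigrahi et al. (2026), and Ganju et al. (2026) show that deadlines can make hallucination necessary; our model has no deadlines. The leak is a matroid analogue of the gap between mutual and common information (Gács & Körner, 1973). The division into trivial, locally modular and other geometries comes from model theory (Marker, 2002, Ch. 8).

## 2 MODEL

### 2.1 Generation against a matroid

Let $M$ be a finitary matroid on $\mathcal X=\{\xi_1,\xi_2,\dots\}$, with closure $\mathrm{cl}$ and rank $r$ (Oxley, 2011). A *flat* is a closed set. For $A$ of finite rank, $r(A\mid B)$ is the rank of $A$ in the contraction $M/B$. We keep the ground set when contracting, so the points of $B$ become loops.

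The class $\mathcal H=\{H_1,H_2,\dots\}$ is a finite or countable family of distinct subsets of $\mathcal X$. Each has infinite rank, which is exactly the condition for generation to be possible (Anonymous, 2026, Theorem 5.2). The adversary fixes a target $K\in\mathcal H$ and an *enumeration* $x_1,x_2,\dots$ of all of $K$, with repetitions allowed. At round $t$ the generator sees $x_t$ and outputs $\hat x_t$. Put

$$S_t=\{x_1,\dots,x_t\},\qquad E_t=S_t\cup\{\hat x_1,\dots,\hat x_{t-1}\}.$$

The output is *novel* if $\hat x_t\notin\mathrm{cl}(E_t)$, and the round *succeeds* if also $\hat x_t\in K$. A generator *generates* $\mathcal H$ if, on every enumeration of every target, all but finitely many rounds succeed. Generators are deterministic unless stated otherwise. A randomized one must meet this requirement almost surely on each fixed enumeration.

### 2.2 Breadth

Fix *windows*: flats $F_1\subseteq F_2\subseteq\cdots$ of finite rank with union $\mathcal X$. The *standard* windows are $F_N=\mathrm{cl}(\{\xi_1,\dots,\xi_N\})$.

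**Definition 2.1 (Breadth).** Let $O$ be the set of outputs at successful rounds. The *breadth* of the run is

$$\liminf_{N\to\infty}\frac{|O\cap F_N|}{r(K\cap F_N)}.$$

The set $O$ is independent, so this ratio is at most one. For the identity matroid with standard windows, it is the lower density of Kleinberg & Wei (2025a).

### 2.3 Chains and retention

A *chain from* $K$ is a finite sequence $C=(L_0\supsetneq\cdots\supsetneq L_m)$ in $\mathcal H$, with $L_0=K$ and $m\ge0$. Set $L_{m+1}=\emptyset$, and define

$$v_N(C)=\sum_{j=0}^m r(L_j\cap F_N\mid L_{j+1}),\qquad v(C)=\liminf_{N\to\infty}\frac{v_N(C)}{r(K\cap F_N)}.$$

The $j$th term is what remains to be said in the window of $L_j$ after all of $L_{j+1}$ is known.

An *assignment* $T$ gives each $L\in\mathcal H$ a finite set $T(L)\subseteq L$. A chain is *$T$-admissible* if $T(L_j)\subseteq L_m$ for every $j\le m$.

**Definition 2.2 (Retention).**

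$$\mathrm{Ret}(K)=\sup_T\ \inf\{v(C): C\text{ is a }T\text{-admissible chain from }K\}.$$

## 3 ONE PRINCIPLE: ONLY LEAKS ARE LOST

The *leak* of $L'\subseteq L$ at a window $F$ is

$$r(L\cap F)-r(L'\cap F)-r(L\cap F\mid L').$$

It is nonnegative, since the first two terms together equal $r(L\cap F\mid L'\cap F)$.

**Lemma 3.1 (Accounting).** *Let $C$ be a chain from $K$.*

(a) *$v_N(C)$ is $r(K\cap F_N)$ minus the sum of the leaks of its links. In particular $0\le\mathrm{Ret}(K)\le1$.*

(b) *If a finite set $D$ satisfies $L_j\cap F_N\subseteq\mathrm{cl}(D\cup L_{j+1})$ for all $j\le m$, then $|D|\ge v_N(C)$.*

(c) *If every finite subset of $K$ lies in some $L\in\mathcal H$ with $L\subsetneq K$ and $v(K\supsetneq L)\le\alpha$, then $\mathrm{Ret}(K)\le\alpha$.*

*Proof.* Part (a) is a telescoping sum. For (b), put $A_j=L_j\cap F_N$. Then

$$r(D\mid L_{j+1})=r(A_j\mid L_{j+1})+r(D\mid L_{j+1}\cup A_j)\ge r(A_j\mid L_{j+1})+r(D\mid L_j).$$

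Summing over $j$ gives $r(D)\ge v_N(C)$. For (c), the chain $K\supsetneq L$ is $T$-admissible as soon as $T(K)\subseteq L$. □

Part (b) says that one string cannot be charged to two layers of a chain. It holds wherever $D$ lies, so $D$ may include the generator's mistakes.

## 4 OPTIMAL BREADTH FOR EVERY MATROID

**Theorem 4.1 (The exact value).** *Fix a matroid, a class and windows.*

(a) *One generator generates $\mathcal H$ and has breadth at least $\frac12\mathrm{Ret}(K)$ on every enumeration of every $K\in\mathcal H$.*

(b) *For every generator that generates $\mathcal H$ and every $K\in\mathcal H$, some enumeration of $K$ gives breadth at most $\frac12\mathrm{Ret}(K)$.*

(c) *For every randomized generator that generates $\mathcal H$ and every $K\in\mathcal H$, some fixed enumeration of $K$ gives breadth at most $\mathrm{Ret}(K)$ almost surely.*

*Proof idea.* Each window consults only a few languages, whose witnesses appeared very early compared with its rank. It trusts the smallest of them that is still consistent. The generator serves the lowest window whose trusted language has something new to offer in it. From the viewpoint of one window, the trusted language then only grows. In each round, either the generator scores in that window, or both players stay inside a language already exhausted there. Lemma 3.1(b) forces enough rounds of the first kind. Conversely, the adversary locks the generator into a chain and releases the layers from the bottom up. Proofs in Appendix B. □

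We write $\beta(K)=\frac12\mathrm{Ret}(K)$ for the optimal breadth. A one-language class has $\beta=1/2$ in every matroid. The identity matroid has no leaks, so the theorem contains the tight bound of Kleinberg & Wei (2025b). By (c), every conclusion $\beta=0$ below holds for randomized generators as well.

## 5 WHICH MATROIDS: TRIVIAL, MODULAR, AND THE REST

A matroid is *trivial* if it has no circuit of size at least three. Apart from loops, it is then a partition into topics. It is *modular* if

$$r(A)+r(B)=r(A\cup B)+r(A\cap B)$$

for all flats $A,B$ of finite rank. Topic matroids and whole vector spaces are modular. Up to loops and parallel points, modular matroids are the direct sums of projective geometries (Birkhoff, 1967). Call $K$ *locally trivial*, or *locally modular*, if $(M|K)/Z$ has that property for some finite $Z\subseteq K$.

**Theorem 5.1 (Trichotomy).** *Let $K\subseteq\mathcal X$ have infinite rank.*

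(a) *If $K$ is locally trivial, then $\beta(K)=1/2$ for all windows and every class containing $K$. Otherwise $\beta(K)=0$ for some windows and some class.*

(b) *Let $K$ be a flat. If it is locally modular, then $\beta(K)=1/2$ for all windows and every class of flats containing $K$. Otherwise $\beta(K)\le1/4$ for some windows and some class of flats.*

*The constant $1/4$ is best possible. In both negative statements the windows can be taken standard, for a suitable ordering of $\mathcal X$.*

*Proof idea.* Once $Z$ has been seen, triviality or modularity rules out leaks. In the other cases a leaking configuration survives every finite contraction: a long circuit, or a line that is dependent over a flat without meeting it. We stack such configurations, each over all the earlier ones, putting one side in the window and the other in a sublanguage. Proofs in Appendix C. □

Closed languages can also lose everything.

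**Example 5.2 (Algebraic dependence).** Let $\mathcal X$ be the algebraic closure of $\mathbb Q(t_1,t_2,\dots)$, let $\mathrm{cl}(A)$ consist of the elements algebraic over $\mathbb Q(A)$, and let $F_N=\mathrm{cl}(\{t_1,\dots,t_N\})$. There is a countable class of algebraically closed subfields in which $\beta(\mathcal X)=0$ (Appendix C.4).

## 6 WHICH CLASSES: HALF OR NOTHING

A *weak tell-tale* of $K\in\mathcal H$ is a finite $U\subseteq K$ such that $K\setminus L$ is finite for every $L\in\mathcal H$ with $U\subseteq L\subseteq K$. This relaxes the condition of Angluin (1980) for identification. Its existence for all targets characterizes the strong requirement of generating all but finitely much of the target (Charikar & Pabbaraju, 2025; Kalavasis et al., 2024). Over all matroids, it is needed even for a positive share.

**Theorem 6.1 (Half or nothing).** *Let $\mathcal H$ be a countable class of infinite languages, and fix the ordering of $\mathcal X$.*

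(a) *If $K$ has a weak tell-tale, then $\beta(K)=1/2$ for all windows and every matroid in which the languages have infinite rank.*

(b) *There is one linear matroid, in which all the languages have infinite rank, such that with standard windows $\beta(K)=0$ for every $K\in\mathcal H$ without a weak tell-tale.*

*Proof idea.* A sublanguage that omits finitely many strings loses bounded rank. If it omits infinitely many, we let the omitted strings carry almost all the rank of some window, and let later strings of the sublanguage span them. Proofs in Appendix D. □

## 7 GENEROUS CREDIT, AND HALLUCINATION

One might suspect that the collapse comes from the accounting, since an output outside a window can still be informative about it. So let $I_N$ count *all* rounds with

$$r(F_N\mid E_t\cup\{\hat x_t\})<r(F_N\mid E_t).$$

This credits an output for anything it reveals about the window, even with help from the examples. Clearly $I_N\ge|O\cap F_N|$.

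One might also blame the demand for finitely many errors. Say that a possibly randomized generator has *hallucination rate at most $\eta$* if, on each enumeration of each $L\in\mathcal H$, the expected number of its first $t$ outputs outside $L$ is at most $(\eta+o(1))t$. One class answers both objections.

**Theorem 7.1 (Robust collapse).** *Let $\mathcal X$ be a rational vector space with a countably infinite basis, and let $F_N$ be spanned by the first $N$ basis vectors. There is a class $\mathcal H=\{\mathcal X,L^1,L^2,\dots\}$, with $L^1\subseteq L^2\subseteq\cdots$, such that:*

(a) *every generator that generates $\mathcal H$ has $\liminf_N I_N/N=0$ on some enumeration of $\mathcal X$;*

(b) *every randomized generator with hallucination rate at most $\eta$ has expected breadth at most $2\eta$ on some enumeration of $\mathcal X$.*

**Proposition 7.2 (Any positive rate suffices).** *For every matroid, class, windows and $\eta>0$, some deterministic generator with hallucination rate at most $\eta$ has breadth at least $2^{-i-1}/\lceil1/\eta\rceil$ on every enumeration of $H_i$, for every $i$.*

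*Proof idea.* The sublanguages are unions of finite-rank pieces. The first string of a distant piece reveals nothing about the window, and a suitable second string reveals one dimension. To stay novel, the generator must keep opening pieces, and the adversary supplies the second string each time. The adversary can also spend two examples per dimension, which leaves little time to hallucinate. For the proposition, reserve an arithmetic progression of rounds for each language. Proofs in Appendix E. □

## 8 DISCUSSION

Not knowing the target costs no breadth when novelty is measured by strings or by paraphrase classes. Once several statements can jointly imply another, it can cost everything, and retention says exactly how much. Closing the languages under consequence restores the guarantee precisely in locally modular geometries. These results are worst-case and information-theoretic: the matroid and the class are known, and we make no claim of computability.

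**Open problems.** (1) *Coins.* The randomized optimum lies between $\frac12\mathrm{Ret}$ and $\mathrm{Ret}$. What is it exactly? (2) *Generous credit.* The share $I_N/r(F_N)$ can collapse. Does it have an exact formula? (3) *Several matroids.* What replaces the factor $\frac12$ when outputs must be novel in several respects?

## A CONVENTIONS AND THE TOOLBOX

A set is *independent over* $Y$ if it is independent in $M/Y$. We use three standard facts.

**(R1)** $r(A\mid B)$ is nondecreasing in $A$ and nonincreasing in $B$. It vanishes iff $A\subseteq\mathrm{cl}(B)$, and it equals $r(A\mid Y)$ for some finite $Y\subseteq B$.

**(R2)** $r(A\cup A'\mid B)=r(A\mid B)+r(A'\mid A\cup B)$. In particular, adding a point of $A\setminus\mathrm{cl}(B)$ to $B$ lowers $r(A\mid B)$ by one.

**(R3)** If $I$ is independent over $Y$ and $A\subseteq Y$, then $\mathrm{cl}(A\cup I)\cap\mathrm{cl}(Y)=\mathrm{cl}(A)$. Indeed, a point $x$ of the left side outside $\mathrm{cl}(A)$ gives, by exchange, some $a\in I$ spanned by $A\cup(I\setminus\{a\})\cup\{x\}$, and hence by $Y\cup(I\setminus\{a\})$.

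An assignment is *ordered* if $T(H_i)\not\subseteq H_j$ whenever $j<i$ and $H_i\not\subseteq H_j$. Adding fewer than $i$ points to each $T(H_i)$ makes any assignment ordered. The definition gives:

**(O)** If $T$ is ordered and $S$ is any set, the languages with $T(L)\subseteq S\subseteq L$ are totally ordered by inclusion, and the smaller ones have larger indices.

Taking $S=L_m$ shows that indices increase along every $T$-admissible chain. When the target is fixed, we write $R_N=r(K\cap F_N)$. It tends to infinity.

## B THEOREM 4.1: THE EXACT VALUE

### B.1 One assignment for all targets

**Lemma B.1.** *There is an ordered assignment $T$ with the following property. For every $K\in\mathcal H$ and $\varepsilon>0$ there is a finite $U\subseteq K$ such that each $T$-admissible chain $C$ from $K$ with $U\subseteq L_m$ has $v(C)\ge\mathrm{Ret}(K)-\varepsilon$.*

*Proof.* Choose assignments $T^1,T^2,\dots$ so that, for each $K$ and $\varepsilon$, one of them comes within $\varepsilon$ of the supremum defining $\mathrm{Ret}(K)$. Let $T$ be ordered, with $T(H_i)\supseteq\bigcup_{p\le i}T^p(H_i)$.

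Given $K$ and $\varepsilon$, take such a $T^p$. Let $U$ contain $T^p(K)$, together with a point of $K\setminus H_i$ for each $i<p$ with $H_i\subsetneq K$. If $C$ is $T$-admissible and $U\subseteq L_m$, every member other than $K$ has index at least $p$. So $C$ is $T^p$-admissible. □

### B.2 The generator

*Depths.* There are finitely many chains among $H_1,\dots,H_d$. So we can choose $N_1<N_2<\cdots$ such that, for all $N\ge N_d$, each of these chains satisfies

$$r(L_0\cap F_N)\ge d^2,\qquad v_N(C)\ge\bigl(v(C)-1/d\bigr)\,r(L_0\cap F_N).\tag{1}$$

Let $d(N)$ be the largest $d$ with $N_d\le N$, or $0$ if there is none. It is nondecreasing and tends to infinity.

*Trusted languages.* Take $T$ from Lemma B.1. For $d\le t$ put

$$\mathcal A(t,d)=\{H_i:\ i\le d,\ T(H_i)\subseteq S_d,\ S_t\subseteq H_i\}.$$

This family grows with $d$ and shrinks with $t$. By (O) it is totally ordered. Let $\Lambda(t,d)$ be its least member, or $\emptyset$ if it has none.

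*The rule.* At round $t$, let $n_t$ be the least $N$ for which

$$\bigl(\Lambda(t,\min\{t,d(N)\})\cap F_N\bigr)\setminus\mathrm{cl}(E_t)$$

is nonempty, and output the first point of that set. If there is no such $N$, output $x_t$.

*Eventual success.* Fix an enumeration of $K=H_z$. Choose $d_0\ge z$ with $T(K)\subseteq S_{d_0}$. For $t\ge d\ge d_0$ we have $K\in\mathcal A(t,d)$, so

$$S_t\subseteq\Lambda(t,d)\subseteq K.$$

For $t\ge d_0$ the index $n_t$ exists, because $\Lambda(t,t)$ has infinite rank and the windows exhaust $\mathcal X$. By (R2), at most $r(F_N)$ rounds have $n_t\le N$. Every round with $t\ge d_0$ and $n_t\ge N_{d_0}$ succeeds. So the number $c$ of failed rounds is finite.

*Busy and idle rounds.* Fix $N$ with $d=d(N)\ge d_0$, and write $\Lambda_t=\Lambda(t,d)$ for $t\ge d$. These languages are nondecreasing in $t$. They eventually equal $K$, since each of the finitely many proper sublanguages of $K$ in $\mathcal A(d,d)$ is eventually refuted.

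Call a round $t\ge d$ *busy* if $n_t\le N$, and *idle* otherwise. The number $b$ of busy rounds is finite, and $|O\cap F_N|\ge b-c$. At an idle round,

$$\Lambda_t\cap F_N\subseteq\mathrm{cl}(E_t)\qquad\text{and}\qquad x_t,\hat x_t\in\Lambda_t.\tag{2}$$

The first statement is the minimality of $n_t$. For the second, the output is taken at depth $\min\{t,d(n_t)\}\ge d$, where the trusted language is contained in $\Lambda_t$.

*Counting.* The values of $\Lambda_t$ at idle rounds form a chain $C=(L_0\supsetneq\cdots\supsetneq L_m)$, with $L_0=K$ and $m<d$. Let $t_j$ be the first idle round with value $L_j$, and put

$$D=E_d\ \cup\ \{x_t,\hat x_t: t\text{ busy}\}\ \cup\ \{x_{t_0},\dots,x_{t_m}\}.$$

Then $|D|\le2b+3d$. By (2), both strings of any idle round before $t_j$ lie in $L_{j+1}$. Hence $E_{t_j}\subseteq D\cup L_{j+1}$, and (2) at round $t_j$ gives

$$L_j\cap F_N\subseteq\mathrm{cl}(D\cup L_{j+1}).$$

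Lemma 3.1(b) now yields $2b+3d\ge v_N(C)$.

*Conclusion.* The chain $C$ is $T$-admissible, since $T(L_j)\subseteq S_d\subseteq L_m$. Given $\varepsilon$, for all large $N$ the set $S_d$ contains the set $U$ of Lemma B.1. Then (1) gives

$$\frac{|O\cap F_N|}{R_N}\ge\frac12\Bigl(\mathrm{Ret}(K)-\varepsilon-\frac4d\Bigr)-\frac c{R_N}.$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves (a). □

### B.3 The adversary

We prove (b) and (c) together. Let $G$ generate $\mathcal H$. Put $\theta=1/2$ if $G$ is deterministic and $\theta=1$ otherwise.

**Lemma B.2 (Locks).** *Let $L\in\mathcal H$ and $0<\delta<1$. Every finite sequence in $L$ has an extension $\tau$ in $L$ such that, on each further finite extension in $L$, the probability that some round after $\tau$ fails for $L$ is at most $\delta$.*

*Proof.* Otherwise, alternately append a violating extension and the next point of $L$. The resulting enumeration has infinitely many disjoint intervals, each containing a failure with probability above $\delta$. So infinitely many rounds fail with probability at least $\delta$, a contradiction. □

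For deterministic $G$, no round after such a *lock* fails for $L$ while the examples remain in $L$.

Fix a finite sequence $\sigma$ in $K$ and $0<\varepsilon<1$. We shall extend $\sigma$ within $K$ and find an arbitrarily large $N$ such that, with probability at least $1-\varepsilon$, whatever follows,

$$|O\cap F_N|\le(\theta\,\mathrm{Ret}(K)+2\varepsilon)R_N.\tag{3}$$

*Nested locks.* Use $\delta=\varepsilon2^{-i}$ for locks of $H_i$. We define sequences $\lambda(C)$ recursively, for certain chains from $K$ with increasing indices. Let $\lambda(K)$ be a lock of $K$ extending $\sigma$. If $\lambda(C)$ is defined and lies in the next language $L$, let $\lambda(C,L)$ be a lock of $L$ extending it.

Only finitely many chains with increasing indices end at a given $L$. So there is an ordered assignment $T$ such that $T(L)$ contains the entries of every defined $\lambda(C)$ with $C$ ending at $L$.

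By Definition 2.2, some $T$-admissible chain $C$ from $K$ has $v(C)<\mathrm{Ret}(K)+\varepsilon$. Its indices increase, by (O). Inductively, the entries of $\lambda(L_0,\dots,L_j)$ lie in $T(L_j)\subseteq L_m$, so the next lock is defined. Thus $\lambda(C)$ lies in $L_m$ and extends a lock of every $L_j$. Choose a large $N$ with

$$v_N(C)\le(\mathrm{Ret}(K)+\varepsilon)R_N,\qquad|\lambda(C)|\le\varepsilon R_N.$$

*Releasing the layers.* Put $A_j=L_j\cap F_N$ and $a_j=r(A_j\mid L_{j+1})$. For $j\ge1$, use (R1) to choose a finite $Y_j\subseteq L_j$ with $r(A_{j-1}\mid Y_j)=a_{j-1}$. Let $Y_0=\emptyset$. After $\lambda(C)$, run phases $j=m,m-1,\dots,0$, each in two steps.

1. If $G$ is deterministic, keep showing a point of $A_j$ outside the span of everything said so far, until none remains. If $G$ is randomized, show a fixed basis of $A_j$.
2. Show $Y_j$.

In both cases the sequence is determined in advance. Up to the end of phase $j$ it lies in $L_j$. So, outside an event of probability at most $\varepsilon$, the outputs of every phase $j$ lie in $L_j$.

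At the start of phase $j$, the rank of $A_j$ over everything said is at most $a_j$. Each successful output in $F_N$ during that phase lies in $A_j$ and lowers this rank by one. There are therefore at most $a_j$ of them. In the deterministic case the example of the same round also lowered the rank, so there are at most $a_j/2$. After phase $0$, the set $K\cap F_N$ is spanned, and no later output in it is novel. Hence

$$|O\cap F_N|\le|\lambda(C)|+\theta\,v_N(C),$$

which gives (3).

*Conclusion.* Apply this construction repeatedly, with $\varepsilon=2^{-n}$ and increasing $N$, appending the $n$th point of $K$ after stage $n$. The result is an enumeration of $K$. By Borel–Cantelli, almost surely (3) holds at all but finitely many stages. So the breadth is at most $\theta\,\mathrm{Ret}(K)$. □

## C THEOREM 5.1: THE TRICHOTOMY

### C.1 No leaks

Let $Z$ witness local triviality or local modularity, and set $T(K)=Z$. Every member of an admissible chain then contains $Z$, and so does every large window $F$. By Lemma 3.1(a), it suffices to prove

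$$r(L\cap F\mid L')=r(L\cap F)-r(L'\cap F)\tag{4}$$

for each link $L'\subseteq L$. All the sets involved contain $Z$, so we may compute in $(M|K)/Z$.

If that matroid is trivial, each of its topics lies inside the flat $K\cap F$ or misses it. Both sides of (4) count the topics inside $F$ that meet $L$ and miss $L'$.

If it is modular and the languages are flats, put $A=L\cap F$. By (R1), there is a finite-rank flat $B$ with $L'\cap F\subseteq B\subseteq L'$ and $r(A\mid B)=r(A\mid L')$. Then $A\cap B=L'\cap F$, and (4) is the modular law.

### C.2 Leaking pairs

Let $Z\subseteq K$ be finite. A *leaking pair over $Z$* consists of nonempty finite sets $P,Q\subseteq K$, each independent over $Z$, of one of two types.

- *Type 1:* $|P|=1$, $\ r(P\mid Z\cup Q)=0$, and $Q\cap\mathrm{cl}(Z\cup P)=\emptyset$.
- *Type 2:* $|P|=2$, $\ r(P\mid Z\cup Q)=1$, and $\mathrm{cl}(Z\cup Q)\cap\mathrm{cl}(Z\cup P)=\mathrm{cl}(Z)$.

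**Lemma C.1.** *If $K$ is not locally trivial, a pair of type 1 exists over every finite $Z\subseteq K$. If $K$ is a flat that is not locally modular, a pair of type 2 exists over every such $Z$.*

*Proof.* Work in $(M|K)/Z$. For type 1, split a circuit of size at least three into one point $P$ and the rest $Q$.

For type 2, consider pairs $(I,B)$ with these properties: $I$ is finite and independent, $B$ is a finite-rank flat, $\mathrm{cl}(I)\cap B$ contains only loops, and $I$ is dependent over $B$. Such a pair exists. Take flats $A,B$ with $r(A\mid B)<r(A)-r(A\cap B)$, let $I$ extend a basis of $A\cap B$ to a basis of $A$, and use (R3).

Choose a pair with $|I|$ least. Then $|I|\ge2$, and every proper subset of $I$ is independent over $B$. Write $I=P\sqcup J$ with $|P|=2$, and put $B'=\mathrm{cl}(B\cup J)$. Then $r(P\mid B')=1$. If a nonloop $x$ lay in $\mathrm{cl}(P)\cap B'$, the set $J\cup\{x\}$ would be independent by (R3), and $(J\cup\{x\},B)$ would be a smaller pair. So we may take $Q$ to be a basis of $B'$. □

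### C.3 Stacking the pairs

Suppose that pairs of type $p\in\{1,2\}$ exist over every finite $Z\subseteq K$, and that $K$ is a flat if $p=2$. Put $U_n=\{\xi_1,\dots,\xi_n\}$.

*Stage $n$.* By (R1), choose a finite $Z^n\subseteq K$ with $r(U_n\mid Z^n)=r(U_n\mid K)$ that contains $K\cap U_n$ and all points of $K$ chosen at earlier stages. Let $s=n(|Z^n|+1)$ and $Z_0=Z^n$. For $i=1,\dots,s$, choose a pair $(P_i,Q_i)$ of type $p$ over $Z_{i-1}$, and put $Z_i=Z_{i-1}\cup P_i\cup Q_i$. Define

$$F_n=\mathrm{cl}(U_n\cup Z^n\cup P_1\cup\cdots\cup P_s).$$

These flats increase and exhaust $\mathcal X$. For finite $A$ with $Z^n\subseteq A\subseteq K$ and for $x\in K$, (R2) gives

$$r(\{x\}\mid A\cup U_n)=r(\{x\}\mid A)+r(U_n\mid A\cup\{x\})-r(U_n\mid A)=r(\{x\}\mid A).$$

Consequently

$$K\cap F_n\subseteq\mathrm{cl}(Z^n\cup P_1\cup\cdots\cup P_s).\tag{5}$$

*The class.* Let $L^k$ be the union of $Z^k$ and all the sets $Q_i$ from stages $n\ge k$. For $p=2$, take the closure of this union. The $L^k$ increase, have infinite rank, and have union $K$. Put $\mathcal H=\{K\}\cup\{L^k:k\ge1\}$.

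*The sublanguage almost misses the window.* We claim that $L^n\cap F_n\subseteq\mathrm{cl}(Z^n)$. Let $x\in L^n\cap F_n$. By (5), $x\in\mathrm{cl}(Z_s)$. Suppose $x\in\mathrm{cl}(Z_i)$ with $i\ge1$.

The union of $P_{i+1},\dots,P_s$ is independent over $Z_i$. So (5) and (R3) give $x\in\mathrm{cl}(Z_{i-1}\cup P_i)$. The union of all the sets $Q$ chosen after $Q_i$, including those of later stages, is also independent over $Z_i$.

For $p=1$, it follows that $x$ lies in none of those later sets. By the definition of type 1, it does not lie in $Q_i$ either. Hence $x\in Z_{i-1}$. For $p=2$, (R3) gives $x\in\mathrm{cl}(Z_{i-1}\cup Q_i)$, and the definition of type 2 gives $x\in\mathrm{cl}(Z_{i-1})$. Downward induction proves the claim.

*The score.* Let $k\le n$. The claim gives $r(L^k\cap F_n)\le|Z^n|$, whereas $R_n\ge sp$. In particular $L^k\ne K$. Since $L^k$ contains every $Q_i$ of stage $n$, (5) and (R2) give

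$$r(K\cap F_n\mid L^k)\le r(Z_s\mid L^k)\le|Z^n|+s(p-1).$$

Thus $v_n(K\supsetneq L^k)/R_n\le(p-1)/p+2/n$. By Lemma 3.1(c), $\mathrm{Ret}(K)\le(p-1)/p$. So $\beta(K)=0$ for $p=1$, and $\beta(K)\le1/4$ for $p=2$.

*Standard windows.* Reorder $\mathcal X$ by listing, at step $n$, the points not yet listed from $U_n$ and from a basis of $F_n$. Every $F_n$ is a standard window of the new ordering. Passing to all the standard windows can only lower $v$.

*Sharpness.* Let $M$ be the direct sum of infinitely many copies of the rank-three uniform matroid on four points. Each copy has two disjoint lines, so $\mathcal X$ is not locally modular. For a chain of flats, both $v_N$ and $R_N$ are sums over the copies.

Fix a copy, and let $w$ be its contribution to $R_N$. If $w=3$, the window contains the copy, and its contribution to $v_N$ telescopes to $3$. If $w\in\{1,2\}$, take the largest $j$ for which $L_j\cap F_N$ meets the copy. The flat $L_{j+1}$ misses those points, so the contribution is at least $1$. Hence $v_N\ge R_N/2$, and $\beta\ge1/4$ for all windows and all classes of flats. □

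### C.4 Example 5.2: algebraic dependence

Put $a_n=(n+1)!$. Name the variables $t_i$ with $a_n<i\le a_{n+1}$, in order, $u_0,\dots,u_s,y$. Let

$$Q_n=\{y\}\cup\{u_i-y^iu_0:1\le i\le s\},\qquad L^k=\mathrm{cl}\Bigl(F_{a_k}\cup\bigcup_{n\ge k}Q_n\Bigr).$$

The $L^k$ are increasing flats of infinite rank with union $\mathcal X$. Take them and $\mathcal X$ as the class. Fix $n\ge k$ and $N=a_{n+1}-1$. Adjoining $F_{a_n}$ and $u_0$ to $L^k$ spans $F_N$, so $r(F_N\mid L^k)\le a_n+1$.

In characteristic zero, the partial derivatives extend uniquely to $\mathcal X$ and preserve $F_N$. The derivation $\sum_{i=0}^s y^i\,\partial/\partial u_i$ kills every generator of $L^k$, and hence all of $L^k$. So every $f\in L^k\cap F_N$ satisfies

$$\sum_{i=0}^s y^i\,\frac{\partial f}{\partial u_i}=0.$$

The coefficients lie in $F_N$, and $y$ is transcendental over $F_N$, so they all vanish. These partial derivatives span the derivations of $F_N$ over $F_{a_n}$, and therefore $f\in F_{a_n}$. Thus $v_N(\mathcal X\supsetneq L^k)\le2a_n+1=o(N)$, and Lemma 3.1(c) gives $\beta(\mathcal X)=0$. □

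## D THEOREM 6.1: HALF OR NOTHING

*(a)* Let $T(K)$ be a weak tell-tale. Every admissible chain has $K\setminus L_m$ finite, so

$$v_N(C)\ge r(L_m\cap F_N)\ge R_N-|K\setminus L_m|.$$

Hence $v(C)=1$ and $\mathrm{Ret}(K)=1$.

*(b)* We assign rational vectors to $\xi_1,\xi_2,\dots$ in order, and take the matroid of linear dependence. There is one task for each language, and one for each pair $L\subseteq K$ in $\mathcal H$ with $K\setminus L$ infinite. Schedule the tasks so that each occurs infinitely often. Strings passed over during a task receive the zero vector.

For a language, advance to its next string and assign a fresh basis vector. This gives every language infinite rank.

For a pair $L\subseteq K$ at stage $n$, let $a$ be the number of strings already assigned, and put $s=n(a+1)$. Give the next $s$ strings of $K\setminus L$ fresh basis vectors $e_1,\dots,e_s$, and let $\xi_N$ be the last of them. Then give the next $s+1$ strings of $L$ the vectors $y,y+e_1,\dots,y+e_s$, where $y$ is another fresh basis vector.

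Every nonzero vector assigned after $\xi_N$ involves a basis vector introduced after $\xi_N$, so its string lies outside $F_N$. It follows that $r(L\cap F_N)\le a$. The vectors of $L$ span every $e_i$, so $r(K\cap F_N\mid L)\le a$. Finally, $R_N\ge s$. Thus $v_N(K\supsetneq L)/R_N\le2/n$.

The task recurs, so $v(K\supsetneq L)=0$ for every such pair. If $K$ has no weak tell-tale, every finite subset of $K$ lies in such an $L$. Lemma 3.1(c) gives $\beta(K)=0$. □

## E GENEROUS CREDIT, AND HALLUCINATION

### E.1 Theorem 7.1: robust collapse

*The class.* Name the basis vectors, in order, as block $1$, then $y_1$, block $2$, then $y_2$, and so on. Block $n$ consists of $e_{n,1},\dots,e_{n,n!}$. Let $B_n$ be its span, let $V_n$ be the span of all earlier basis vectors, and put $W_n=V_n+B_n$. Then $W_n$ is a window and $\dim V_n=o(n!)$. For positive integers $c$, define

$$w_{n,c}=\sum_{i=1}^{n!}c^i e_{n,i},\qquad P_c=y_c+\mathrm{span}\{w_{1,c},\dots,w_{c,c}\},\qquad L^k=V_k\cup\bigcup_{c\ge1}P_c.$$

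By Vandermonde, any $n!$ of the vectors $w_{n,c}$ with distinct $c$ form a basis of $B_n$. We have $P_c\subseteq V_n$ for $c<n$, and $P_c\cap W_n=\emptyset$ for $c\ge n$. So

$$L^k\cap W_n\subseteq V_n\qquad(k\le n).\tag{6}$$

*(a)* Fix a finite sequence $\sigma$ and $\varepsilon>0$. Choose $k$ such that $\sigma$ lies in $V_k$, and extend $\sigma$ to a lock of $L^k$. Choose a large $n\ge k$ such that everything said so far lies in $V_n$ and $\dim V_n\le\varepsilon\dim W_n$.

An output *opens* $c\ge n$ if it is the first string said from $P_c$. Whenever an output $\hat x$ opens $c$, the adversary replies with $\hat x+w_{n,c}\in P_c$. At all other rounds it shows $0$. The examples stay in $L^k$, so all outputs are novel points of $L^k$. Since $V_n$ and each $P_c$ have finite rank, openings keep occurring. Stop after $n!$ replies.

Each reply puts $w_{n,c}$ in the span of what has been said. We check that it was not there before. Just before the reply, everything said lies in $V_n$, lies in one of fewer than $n!$ previously opened pieces, or equals $\hat x$. Only $\hat x$ has a nonzero $y_c$ coordinate, so it cannot occur in a linear expression for $w_{n,c}$. Projecting such an expression to $B_n$ would then contradict the independence of the vectors $w_{n,c'}$.

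So each reply lowers the rank of $W_n$ over the history. Whatever follows, the generator's outputs lower that rank at most $\dim W_n-n!=\dim V_n$ times in total. Thus $I_N\le\varepsilon N$ for $N=\dim W_n$. Append the next point of $\mathcal X$, and repeat with $\varepsilon\to0$.

*(b)* Fix $\sigma$, $\varepsilon$ and $k$ as before. Extend $\sigma$ to an enumeration of $L^k$ in steps $n=k,k+1,\dots$. Step $n$ shows the next point of $L^k$, followed by

$$y_c,\ \ y_c+w_{n,c}\qquad(n\le c<n+n!).$$

It ends at a round $t_n=(2+o(1))\,n!$, and the examples then span $B_n$. On any stream that begins with these $t_n$ examples, the novel outputs in $W_n$ are of three kinds.

- Those in $L^k$. By (6), there are at most $\dim V_n$.
- Those after round $t_n$. There are at most $r(W_n\mid B_n)=\dim V_n$.
- Those outside $L^k$ up to round $t_n$. Their expected number is at most $(\eta+o(1))t_n$, by the guarantee on the enumeration of $L^k$.

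For large $n$ we obtain $\mathbb E|O\cap W_n|\le(2\eta+\varepsilon)\dim W_n$, whatever follows. Cut the stream at $t_n$, append the next point of $\mathcal X$, and repeat with $\varepsilon\to0$ and increasing $n$. Fatou's lemma bounds the expected breadth by $2\eta$. □

### E.2 Proposition 7.2: any positive rate suffices

Let $q=\lceil1/\eta\rceil$. Reserve the odd multiples of $q2^{i-1}$ for $H_i$. At such a round, output a novel point of $H_i$ from the lowest window that contains one. At unreserved rounds, output a novel point of the language $\Lambda(t,t)$ of Appendix B.2, or $x_t$ if that set is empty.

Eventually $\Lambda(t,t)$ is a sublanguage of the target. So all but finitely many failures occur at multiples of $q$, and the hallucination rate is at most $1/q\le\eta$.

Let the target be $K=H_i$. For $t\le R_N/2$ we have $|E_t|<R_N$, so $K\cap F_N$ is not yet spanned. Every round reserved for $H_i$ in that period therefore succeeds inside $F_N$. These rounds form a progression with difference $q2^i$, so there are at least $R_N/(q2^{i+1})-1$ of them. Dividing by $R_N$ and letting $N\to\infty$ proves the claim. □
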